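# THE NEWTON METHOD FOR AFFINE PHASE RETRIEVAL WITHOUT RE-SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x\in\mathbb C^n$ from the intensities $|a_j^*x+b|^2$, $j=1,\dots,m$, by the Newton method. Gao proved that, for $|b|^2\ge52\|x\|^2$, a version that uses fresh measurements at every step reaches accuracy $\epsilon$ with $O(\log^3n\,\log\log\frac1\epsilon)$ coded diffraction patterns or $O(n\log n\,\log\log\frac1\epsilon)$ Gaussian measurements. We prove that the plain Newton method, run on one fixed data set, converges quadratically with constants independent of the dimension. It needs only $O(\log n)$ coded diffraction patterns, which is the optimal order for admissible masks, or $O(n+\|x\|^2|b|^{-2}n\log n)$ Gaussian measurements. For the start at zero, the constant $52$ can be replaced by any number larger than $2$. After a linear initialization, any positive number will do.

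*Key words and phrases.* Affine phase retrieval, Newton method, coded diffraction patterns, quadratic convergence, Rado's theorem.

## 1. Introduction

In phase retrieval a signal is observed only through the magnitudes of linear measurements. In holography a known reference wave is added before the magnitudes are recorded. This leads to *affine phase retrieval* [7]. We consider a constant reference $b\in\mathbb C\setminus\{0\}$, so the data are

$$y_j=|a_j^*x+b|^2,\qquad j=1,\dots,m. \tag{1.1}$$

The associated least squares problem is

$$\min_{z\in\mathbb C^n}f(z),\qquad f(z)=\frac1{2m}\sum_{j=1}^m\big(|a_j^*z+b|^2-y_j\big)^2. \tag{1.2}$$

Gao [6] proposed solving (1.2) by the Newton method started at zero, and analyzed it for Gaussian measurements and for $L$ coded diffraction patterns (CDPs). The analysis uses *re-sampling*: each step consumes a new block of data. For $\|x\|=1$ and $|b|^2\ge52$, Theorem 3.2 of [6] gives accuracy $\epsilon$ when $m\ge Cn\log n\log\log\frac1\epsilon$ or $L\ge C\log^3n\log\log\frac1\epsilon$, respectively.

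Huang and Xu [12] showed that $f$ is strongly convex when $m\ge Cn\log n$ Gaussian measurements are used and $|b|\ge\frac32\|x\|$ is comparable to $\|x\|$. They deduced linear convergence of gradient descent.

The closest fixed-data results for second-order methods concern the Gauss–Newton method with $b=0$. Huang [10] obtained asymptotically quadratic convergence from $O(n\log^3n)$ Gaussian measurements. Huang and Wang [11] proved that with $O(\log^6n)$ masks the method enters a quadratic phase after $O(\log n)$ steps, with a constant of order $\sqrt n$. Also for $b=0$, the optimal number $O(\log n)$ of masks is known to suffice for the semidefinite program PhaseLift [9]; see [3] for stability at this sampling rate.

### 1.1. Targets and Motivations

A re-sampled method stops when its blocks run out, so its analysis does not give exact recovery from finitely many measurements. Our target is the iteration that uses all the data at every step.

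There are two obstacles. The iterates depend on the measurements, so concentration at a fixed point does not apply to them. Moreover, the Euclidean Lipschitz constant of the Hessian grows with $n$, so the classical analysis of the Newton method covers only a shrinking neighborhood of $x$.

We overcome both by changing the norm. We construct a data-dependent norm that dominates the Euclidean norm and agrees with it at $x$. In this norm the random part of the gradient is small on bounded sets, together with its derivatives.

### 1.2. Contributions

Put $\rho=\|x\|/|b|$. Our sampling condition is

$$m\ge Cn(1+\rho^2\log n)\ \ \text{(Gaussian model)},\qquad L\ge C\log n\ \ \text{(CDPs model)}. \tag{1.3}$$

- Under the hypothesis $|b|^2\ge52\|x\|^2$ of [6], the Newton iterates from zero satisfy $\|z_k-x\|\le2^{1-2^k}\|x\|$ for every $k$, without re-sampling (Theorem 3.1).
- The number of masks drops from $O(\log^3n\log\log\frac1\epsilon)$ to $O(\log n)$. This order cannot be improved over the class of admissible masks (Proposition 4.1).
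- In the Gaussian model the sample size no longer depends on $\epsilon$. It has the optimal order $n$ once $|b|^2\ge\|x\|^2\log n$.
- Convergence from zero holds for $|b|^2\ge(2+\delta)\|x\|^2$. Convergence from an arbitrary fixed point holds for $|b|\ge4\|x\|$. A linear initialization covers every fixed ratio $|b|/\|x\|>0$ (Theorem 3.2).

**Remark 1.1.** Several of our tools come from elsewhere. Tree expansions are standard for message passing and other first-order methods [2, 13]. Our norm is an atomic norm in the sense of [5]. In the Gaussian model we use the leave-one-out technique, as in [10, 15], and a splitting into large and small coordinates, as in [1]. The new ingredients are the choice of the norm (Lemma 3.2) and a count of Fourier diagrams through Rado's theorem on independent transversals (Lemma 6.2). This count is what gives a single logarithm.

### 1.3. Notations

We assume $n\ge2$. The signal $x\ne0$ is arbitrary but fixed independently of the measurements. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. We regard $\mathbb C^n$ also as a real space with inner product $\langle u,v\rangle=\operatorname{Re}u^*v$, and $DF$ denotes the real derivative of $F$. For $w\in\mathbb C$ we put $w^+=w$ and $w^-=\bar w$. The constant $C'$ is absolute and may change from line to line.

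**Definition 1.1** (Gaussian model). The vectors $a_j$ are independent with law $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$.

**Definition 1.2** (Admissible CDPs model [4, 6]). Here $m=nL$, and the vectors are
$$a_{l,k}(t)=d_l(t)e^{2\pi ikt/n},\qquad 1\le l\le L,\quad k,t\in\mathbb Z_n.$$
The $d_l(t)$ are independent copies of a variable $d$ that has the same law as $-d$ and satisfies
$$|d|\le\sqrt6,\qquad \mathbb Ed^2=0,\qquad \mathbb E|d|^2=1,\qquad \mathbb E|d|^4=2.$$

### 1.4. Organization

Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 examines the sharpness of the hypotheses, and Section 5 concludes. The Appendix contains the combinatorial and probabilistic estimates.

## 2. The Algorithm

### 2.1. Newton iteration

The Wirtinger gradient of $f$ is $(G,\overline G)$, where
$$G(z)=\frac1m\sum_{j=1}^m\big(|a_j^*z+b|^2-y_j\big)(a_j^*z+b)\,a_j .$$
The Wirtinger Hessian represents the real-linear map
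$$DG(z)v=\frac1m\sum_{j=1}^m\Big[\big(2|a_j^*z+b|^2-y_j\big)a_j^*v+(a_j^*z+b)^2\,\overline{a_j^*v}\Big]a_j .$$
Hence the Newton step (2.3) of [6] is

$$z_{k+1}=z_k-DG(z_k)^{-1}G(z_k). \tag{2.1}$$

### 2.2. The Newton Method without Re-sampling

**Algorithm 1.**

*Input:* the vectors $a_j$, the reference $b$, the data $y$, and a number $k_{\max}$ of steps.

1. Choose $z_0$. The default is $z_0=0$.
2. For $k=0,\dots,k_{\max}-1$, compute $z_{k+1}$ from (2.1), using all $m$ measurements.

*Output:* $z_{k_{\max}}$.

No damping, truncation or line search is used. For a weak reference we start instead from the usual linear back-projection

$$z_{\rm lin}=\frac1{m\bar b}\sum_{j=1}^m(y_j-|b|^2)a_j. \tag{2.2}$$

## 3. Convergence Property of the Newton Method without Re-sampling

In the proofs we divide $x$ and all iterates by $b\rho$. Then $\|x\|=1$, and (2.1) becomes the Newton iteration for
$$F(z)=\frac1{\rho m}\sum_{j=1}^m\big(|1+\rho a_j^*z|^2-|1+\rho a_j^*x|^2\big)(1+\rho a_j^*z)\,a_j .$$
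The point (2.2) becomes $-F(0)$.

For a sign pattern $\sigma\in\{+,\,-,\,++,\,+-,\,++-\}$ of length $r$, define
$$M_\sigma(u_1,\dots,u_r)=\frac{\rho^{r-1}}m\sum_{j=1}^m\Big(\prod_{i=1}^r(a_j^*u_i)^{\sigma_i}\Big)a_j,\qquad \Phi_\sigma=M_\sigma-\mathbb EM_\sigma .$$
The expectation is taken with the arguments held fixed. These maps are linear or conjugate-linear in each argument. With $h=z-x$, expanding $F$ gives

$$\begin{aligned}F(z)={}&M_+(h)+M_-(h)+M_{++}(z,h)+M_{+-}(z,h)\\&+M_{+-}(z,z)-M_{+-}(x,x)+M_{++-}(z,z,z)-M_{++-}(z,x,x).\end{aligned} \tag{3.1}$$

In both models each measurement vector $a$ satisfies $\mathbb Eaa^*=I$ and $\mathbb Eaa^\top=0$, its third moments vanish, and
$$\mathbb E\,a(t)\overline{a(t_1)}\,\overline{a(t_2)}a(t_3)=\delta_{tt_1}\delta_{t_2t_3}+\delta_{tt_2}\delta_{t_1t_3}.$$
So the only nonzero means are $\mathbb EM_+(u)=u$ and $\mathbb EM_{++-}(u,v,w)=\rho^2[(w^*u)v+(w^*v)u]$. The mean $F_0=\mathbb EF$ and its derivative are therefore

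$$\begin{aligned}F_0(z)&=z-x+\rho^2\big[(2\|z\|^2-1)z-(x^*z)x\big],\\ DF_0(z)v&=v+\rho^2\big[(2\|z\|^2-1)v+4\langle z,v\rangle z-(x^*v)x\big].\end{aligned} \tag{3.2}$$

### 3.1. Two crucial Lemmas

Fix a second deterministic unit vector $x'$. It will be used to handle a nonzero initial point.

We define *trees* recursively. The symbols $x$ and $x'$ are trees of size $0$. If $T_1,\dots,T_r$ are trees, then the expression $T=\Phi_\sigma(T_1,\dots,T_r)$ is a tree of size $|T|=1+\sum_i|T_i|$. We use the same letter for a tree and for the random vector it represents.

An *open tree* is an expression $K=\Phi_\sigma(T_1,\dots,\,\cdot\,,\dots,T_r)$ in which one argument of the outermost map is left empty. Its size $|K|$ is again the number of symbols $\Phi$ in it. It represents a linear or conjugate-linear operator.

In prefix notation, a tree or open tree of size $p$ is a word of length at most $3p+1$ in eight letters. Thus there are at most $9^{4P}$ of them with size at most $P$, for $P\ge1$. Put $P_0=\lceil64\log_2n\rceil$.

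**Lemma 3.1.** *For each $\eta\in(0,1)$ there is $C=C(\eta)$ with the following property. If $\rho\le1$ and (1.3) holds, then with probability at least $1-n^{-11}$,*
$$\|K\|\le\eta^{|K|}\quad\text{and}\quad\|T\|\le\eta^{|T|}$$
*for all open trees $K$ and all trees $T$ of size at most $P_0$.*

*Proof.* A tree of positive size has the form $K(T')$, with sizes adding. So the bound for trees follows by induction from the bound for open trees.

**1. The admissible CDPs model.** Let $|K|=p\le P_0$. Put $q=\lceil P_0/p\rceil$ and $N=2pq$, so that $2P_0\le N\le4P_0$. For large $C$ we have $L\ge N$. Lemma 6.3 and Markov's inequality give
$$\mathbb P\big(\|K\|>\eta^p\big)\le n\Big(\frac{4C_0P_0}{\eta^2L}\Big)^{N/2}\le n\,(2\cdot9^4)^{-P_0},$$
again for large $C$. The union bound over $K$ gives failure probability at most $n2^{-P_0}\le n^{-11}$.

**2. The Gaussian model.** Let $T^{(j)}$ be the value of $T$ when the $j$th summand is deleted from every $M_\sigma$. The factor $1/m$ and the subtracted means are kept. Then $T^{(j)}$ is independent of $a_j$.

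Put $\lambda^2=C_1\log m$ and $\Delta=\sqrt n+\lambda$, with $C_1$ a large absolute constant. By Gaussian tail bounds and a union bound, with probability at least $1-n^{-13}$,

$$\|a_j\|\le\Delta,\qquad|a_j^*T^{(j)}|\le\lambda\|T^{(j)}\|\qquad\text{for all }j\text{ and all }|T|\le P_0. \tag{3.3}$$

Define $\|u\|_\natural=\max\{\|u\|,\ \lambda^{-1}\max_j|a_j^*u|\}$. On the event (3.3) we have $\|u\|_\natural\le(\Delta/\lambda)\|u\|$. With $\kappa=m/n$,
$$\varepsilon:=\frac{(1+\rho^2\lambda^2)\Delta^2}m\le C'\frac{(1+\rho^2\log n+\log\kappa)(n+\log\kappa)}{\kappa n}\le C'\frac{1+\rho^2\log n+2\log\kappa+\log^2\kappa}\kappa .$$
So $\varepsilon$ is as small as we wish when $C$ is large. We may assume that $\varepsilon\le\eta/100$ and, by Lemma 6.4, that

$$\|\Phi_\sigma(u_1,\dots,u_r)\|\le\frac\eta{100}\|u_i\|\prod_{i'\ne i}\|u_{i'}\|_\natural \tag{3.4}$$

for all $\sigma$, all $i$ and all arguments. The total failure probability is at most $n^{-13}+2e^{-20n}\le n^{-11}$.

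We prove by induction on $|T|\le P_0$ that

$$\|T\|\le\eta^{|T|},\qquad\|T-T^{(j)}\|\le\frac\lambda\Delta\eta^{|T|}\quad\text{for all }j. \tag{3.5}$$

These bounds give $\|T^{(j)}\|\le2\eta^{|T|}$. Together with (3.3) they therefore imply, in this order,

$$|a_j^*T^{(j)}|\le2\lambda\eta^{|T|},\qquad\|T\|_\natural\le3\eta^{|T|},\qquad\|T^{(j)}\|_\natural\le4\eta^{|T|}. \tag{3.6}$$

The case $|T|=0$ is trivial. Let $T=\Phi_\sigma(T_1,\dots,T_r)$. By (3.4) and (3.6) for the subtrees, $\|T\|\le\frac9{100}\eta^{|T|}$. Moreover,
$$T-T^{(j)}=\Phi_\sigma(T_1,\dots,T_r)-\Phi_\sigma(T_1^{(j)},\dots,T_r^{(j)})+\frac{\rho^{r-1}}m\prod_{i=1}^r(a_j^*T_i^{(j)})^{\sigma_i}\,a_j .$$
Change one argument at a time in the first difference, and use $(\rho\lambda)^{r-1}\le1+\rho^2\lambda^2$ in the last term. This gives
$$\|T-T^{(j)}\|\le\Big(3\cdot16\cdot\frac\eta{100}+8\varepsilon\Big)\frac\lambda\Delta\eta^{|T|-1}\le\frac\lambda\Delta\eta^{|T|},$$
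which proves (3.5). Finally, (3.4) and (3.6) give $\|K\|\le\frac9{100}\eta^{|K|}$ for $|K|\le P_0$. ∎

Lemma 3.1 controls only trees of logarithmic size. The next lemma turns it into a bound that can be iterated indefinitely.

**Lemma 3.2.** *For each $\theta\in(0,\frac12]$ there is $C=C(\theta)$ with the following property. If $\rho\le1$ and (1.3) holds, then with probability at least $1-n^{-10}$ there is a norm $\|\cdot\|_*$ on $\mathbb C^n$ such that*

$$\|u\|\le\|u\|_*,\qquad\|x\|_*=\|x'\|_*=1,\qquad\|\Phi_\sigma(u_1,\dots,u_r)\|_*\le\theta\prod_{i=1}^r\|u_i\|_* \tag{3.7}$$

*for all $\sigma$ and all vectors $u,u_1,\dots,u_r$.*

*Proof.* Apply Lemma 3.1 with $\eta=\theta^2$. In both models $\mathbb E(1+\|a_j\|^4)=1+n+n^2\le2n^2$. By Markov's inequality, $\frac1m\sum_j(1+\|a_j\|^4)\le n^{19}$ except with probability $2n^{-17}$. On this event

$$\|\Phi_\sigma(u_1,\dots,u_r)\|\le n^{20}\prod_i\|u_i\|. \tag{3.8}$$

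Let $P=\lceil20\log_2n\rceil$ and $\omega=\theta n^{-20}$. Then $3P+1\le P_0$ and $\theta^{P+1}\le\omega$. We use two kinds of atoms:

- *tree atoms*, the vectors $\theta^{-|T|}T$ with $|T|\le P$;
- *small atoms*, the vectors of Euclidean norm at most $\omega$.

Let $\mathcal B$ be the complex absolutely convex hull of all atoms, and let $\|\cdot\|_*$ be the norm with unit ball $\mathcal B$. Every atom has Euclidean norm at most $1$, and $x,x'$ are atoms. This proves the first two assertions.

For the third, it suffices to show that $v=\theta^{-1}\Phi_\sigma(u_1,\dots,u_r)$ is an atom whenever all $u_i$ are atoms. There are three cases.

*All $u_i$ are tree atoms.* Then $v=\theta^{-|T|}T$ for a tree with $|T|\le3P+1$. If $|T|\le P$, this is a tree atom. Otherwise $\|v\|\le\theta^{|T|}\le\omega$.

*Exactly one $u_i$ is a small atom.* Then $v=\theta^{-|K|}K(u_i)$ for an open tree with $|K|\le2P+1$. Hence $\|v\|\le\theta^{|K|}\omega\le\omega$.

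*At least two $u_i$ are small atoms.* Then (3.8) gives $\|v\|\le\theta^{-1}n^{20}\omega^2=\omega$. ∎

We also write $\|\cdot\|_*$ for the induced norms of real-linear and real-bilinear maps. The map $F-F_0$ is given by (3.1) with $\Phi$ in place of $M$. So (3.7) implies, for $\|z\|_*\le s$,

$$\begin{gathered}\|(F-F_0)(z)\|_*\le3\theta(1+s)^3,\qquad\|D(F-F_0)(z)\|_*\le5\theta(1+s)^2,\\ \|D^2(F-F_0)(z)\|_*\le6\theta(1+s).\end{gathered} \tag{3.9}$$

Since $|u^*v|\le\|u\|_*\|v\|_*$, formula (3.2) gives, for $\|z\|_*\le s$ and $s\ge1$,

$$\|DF_0(z)-I\|_*\le6\rho^2s^2,\qquad\|D^2F_0(z)\|_*\le12\rho^2s. \tag{3.10}$$

### 3.2. The main Theorems

We first work under the hypothesis on $b$ made in [6, Theorem 3.2].

**Theorem 3.1.** *For each $\delta\in(0,\frac1{100}]$ there is $C=C(\delta)$ with the following property. Let $x\in\mathbb C^n\setminus\{0\}$ be fixed, let $|b|^2\ge52\|x\|^2$, and put*
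$$\beta=24\frac{\|x\|^2}{|b|^2}+\delta<\frac12 .$$
*Suppose that $m\ge Cn(1+\|x\|^2|b|^{-2}\log n)$ in the Gaussian model, or that $L\ge C\log n$ in the admissible CDPs model. Then, with probability at least $1-n^{-10}$, all iterates (2.1) from $z_0=0$ are well defined and*

$$\|z_k-x\|\le\beta^{2^k-1}\|x\|\qquad\text{for every }k\ge0. \tag{3.11}$$

*On the same event there is a data-dependent norm $\|\cdot\|_*\ge\|\cdot\|$ with $\|x\|_*=\|x\|$ such that*

$$\|z_{k+1}-x\|_*\le\frac\beta{\|x\|}\|z_k-x\|_*^2\qquad\text{for every }k\ge0. \tag{3.12}$$

In particular, one data set serves for every $\epsilon\in(0,1)$, and $\lceil\log_2\log_2(2/\epsilon)\rceil$ steps give relative error at most $\epsilon$.

*Proof.* Apply Lemma 3.2 with $\theta=\delta/20$. On the ball $\|z-x\|_*\le1$ we may take $s=2$ in (3.9) and (3.10). This gives
$$\|DF(z)-I\|_*\le24\rho^2+45\theta\le\tfrac12,\qquad\|D^2F(z)\|_*\le24\rho^2+18\theta\le\beta .$$
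Thus $DF(z)$ is invertible on this ball, with $\|DF(z)^{-1}\|_*\le2$.

Write $\mathcal N(z)=z-DF(z)^{-1}F(z)$ and $h=z-x$. Since $F(x)=0$,

$$\mathcal N(z)-x=DF(z)^{-1}\int_0^1\big[DF(z)-DF(x+th)\big]h\,dt. \tag{3.13}$$

Hence $\|\mathcal N(z)-x\|_*\le\beta\|h\|_*^2$, and $\mathcal N$ maps the ball into itself. The ball contains $z_0=0$. This proves (3.12), and (3.11) follows by induction. ∎

**Remark 3.1.** The operator $DF(z_k)$ is symmetric, and a spectral radius is bounded by every induced norm. So the eigenvalues of $DF(z_k)$ lie in $[\frac12,\frac32]$, and every Newton system has Euclidean condition number at most $3$.

**Remark 3.2.** The rate constant in [6] is $52\rho^2$. Choosing $\delta\le\rho^2$ gives $\beta\le25\rho^2$, with $C$ then depending on $\rho$. Alternatively, in the CDPs model or when $m\ge Cn\log n$, apply Lemma 3.2 with $\rho$ replaced by $1$. The actual maps $\Phi_\sigma$ with $r\ge2$ then have norm at most $\theta\rho$. The same proof gives $\beta=24\rho^2+\delta\rho$, with $C$ independent of $\rho$.

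We now weaken the assumptions on the reference and on the initial point.

**Theorem 3.2.** *For each $\delta\in(0,1]$ there are constants $C$ and $k_0$, depending only on $\delta$, with the following property. Let $x\ne0$ be fixed, let (1.3) hold, and assume one of the following:*

1. *$|b|^2\ge(2+\delta)\|x\|^2$ and $z_0=0$;*
2. *$|b|^2\ge16\|x\|^2$ and $z_0$ is any deterministic vector with $\|z_0\|\le\|x\|/\delta$;*
3. *$|b|^2\ge\delta\|x\|^2$ and $z_0=z_{\rm lin}$.*

*Then, with probability at least $1-n^{-10}$, all iterates (2.1) are well defined and*
$$\|z_{k_0+k}-x\|\le2^{-2^k}\|x\|\qquad\text{for every }k\ge0 .$$
*In case 3 one can take $k_0=0$.*

*Proof.* Choose $x'\perp x$ so that, in case 2, $z_0$ lies in the complex span $W$ of $x$ and $x'$. By (3.2), $DF_0(z)$ is symmetric and its eigenvalues are at least
$$\mu(z)=1-2\rho^2+2\rho^2\|z\|^2 .$$
We have $\mu(x)=1$. In cases 1 and 2 we have $\mu\ge\delta/3$ everywhere.

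**Step 1: the mean iteration.** Let $\mathcal N_0$ be the Newton map of $F_0$, and put $w_{k+1}=\mathcal N_0(w_k)$. Take $w_0=z_0$ in cases 1 and 2, and $w_0=x$ in case 3. By (3.2), all $w_k$ lie in $W$. We claim that

$$\|w_k-x\|\le R\,(20/21)^k,\qquad R=R(\delta). \tag{3.14}$$

In case 3, $w_k=x$ for all $k$.

In case 1, $w_k=c_kx$ with $c_1=(1-2\rho^2)^{-1}\in[1,3/\delta]$ and
$$c_{k+1}-1=(c_k-1)\Big(1-\frac{1+2\rho^2(c_k^2+c_k)}{1+2\rho^2(3c_k^2-1)}\Big).$$
For $c_k\ge1$ the fraction lies in $[\frac13,1]$. This proves (3.14).

In case 2, fix $z$ and put $t=\|z\|$, $h=z-x$ and $\ell=\rho^{-2}-2+2t^2\ge14+2t^2$. Then
$$H:=\rho^{-2}DF_0(z)=H_1+4\langle z,\cdot\rangle z,\qquad H_1=(\ell+1)I-xx^*,$$
and the spectrum of $H_1$ lies in $[\ell,\ell+1]$. Substitution in (3.2) gives
$$\mathcal N_0(z)-x=H^{-1}\big[2(1-t^2)x+4\langle z,h\rangle z\big].$$
Since $|1-t|\le\|h\|$, the first term has norm at most $\frac{1+t}{7+t^2}\|h\|\le\frac27\|h\|$. Since $H^{-1}z=H_1^{-1}z/(1+4\langle z,H_1^{-1}z\rangle)$, the second has norm at most
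$$\frac{4t^2(\ell+1)}{\ell(\ell+1+4t^2)}\|h\|\le\frac23\|h\| .$$
The last inequality is equivalent to $2t^2(\ell+3)\le\ell(\ell+1)$, which holds because $2t^2\le\ell-2$. As $\frac27+\frac23=\frac{20}{21}$, (3.14) follows.

**Step 2: comparison of the Newton maps.** Take a norm satisfying (3.7), with $\theta=\theta(\delta)$ to be chosen. If $\rho>1$, which can happen only in case 3, apply Lemma 3.2 with $(\rho,\theta)$ replaced by $(1,\delta\theta)$. Since $\rho^2\le1/\delta$, this gives (3.7) for the actual maps.

On $W$ we have $\|\cdot\|_*\le\sqrt2\|\cdot\|$. Hence there are $r_0,s>0$, depending only on $\delta$, such that $\|z\|_*\le s$ and $\mu(z)\ge\delta/6$ on the $\|\cdot\|_*$-balls of radius $r_0$ about $x$ and about each $w_k$.

Let $z$ lie in one of these balls, and suppose $DF_0(z)v=u$. Then $\|v\|\le6\|u\|/\delta$. The scalar coefficient $1+\rho^2(2\|z\|^2-1)$ of $v$ in (3.2) is at least $\mu(z)$. Therefore
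$$\frac\delta6\|v\|_*\le\|u\|_*+\rho^2(4s^2+1)\|v\| .$$
Thus $\|DF_0(z)^{-1}\|_*$ is bounded in terms of $\delta$. By (3.9) and a Neumann series, so is $\|DF(z)^{-1}\|_*$ when $\theta$ is small.

It follows from (3.9), (3.10) and (3.13) that there is $\Lambda=\Lambda(\delta)\ge\max\{3,1/r_0\}$, independent of all sufficiently small $\theta$, such that:

- on each of these balls, $\mathcal N_0$ is $\Lambda$-Lipschitz for $\|\cdot\|_*$ and $\|\mathcal N(z)-\mathcal N_0(z)\|_*\le\Lambda\theta$;
- on the ball about $x$, $\|\mathcal N(z)-x\|_*\le\Lambda\|z-x\|_*^2$.

**Step 3: conclusion.** By (3.14), choose $k_0=k_0(\delta)$ with $\|w_{k_0}-x\|_*\le1/(4\Lambda)$. In case 3 take $k_0=0$. Then choose $\theta$ so small that $(2\Lambda)^{k_0+1}\theta\le1/(4\Lambda)$.

In cases 1 and 2, $z_0=w_0$. In case 3, $z_0-w_0=F_0(0)-F(0)$ has $\|\cdot\|_*$-norm at most $3\theta$. By induction, $\|z_k-w_k\|_*\le(2\Lambda)^{k+1}\theta\le r_0$ for $k\le k_0$.

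Consequently $\Lambda\|z_{k_0}-x\|_*\le\frac12$. The quadratic estimate now gives $\Lambda\|z_{k_0+k}-x\|_*\le2^{-2^k}$ for all $k\ge0$. ∎

## 4. Sharpness of the Hypotheses

### 4.1. The number of masks

The following coupon collector argument is the one used in [8] for $b=0$.

**Proposition 4.1.** *Let $d=0$ with probability $\frac12$, and otherwise let $d$ be uniform on $\{\pm\sqrt2,\pm i\sqrt2\}$. This distribution is admissible. If $L\le(1-\delta)\log_2n$, then with probability at least $1-\exp(-n^\delta)$ no signal is determined by its data (1.1), whatever the value of $b$.*

*Proof.* The moment conditions are immediate. Each coordinate is erased by all masks with probability $2^{-L}\ge n^{\delta-1}$, independently of the other coordinates. The data do not depend on an erased coordinate. ∎

### 4.2. The Hessian at the origin

By (3.2), $DF_0(0)x=(1-2\rho^2)x$. So the constant $2$ in case 1 of Theorem 3.2 is exactly where the mean Hessian at zero ceases to be positive definite.

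In the Gaussian model the term $n$ in (1.3) is needed because there are $2n$ real unknowns. The term $\rho^2n\log n$ is needed for the first quadratic model to be convex. A related loss of convexity for $b=0$ is studied in [14].

**Proposition 4.2.** *In the Gaussian model, let $n\to\infty$ with $n\le m\le\frac1{20}\rho^2n\log n$. Then $DF(0)$ has a negative eigenvalue with probability tending to one.*

*Proof.* We have
$$m\langle v,DF(0)v\rangle=\sum_{k=1}^m\Big[2(\operatorname{Re}a_k^*v)^2+\big(1-|1+\rho a_k^*x|^2\big)|a_k^*v|^2\Big].$$
Let $j$ maximize $\operatorname{Re}a_j^*x$. Let $g$ be the projection of $a_j$ onto $x^\perp$, and put $v=ig/\|g\|$. The variables $a_k^*v$ with $k\ne j$ are independent standard complex Gaussians. With probability tending to one,
$$\operatorname{Re}a_j^*x\ge\sqrt{\tfrac12\log n},\qquad\|g\|^2\ge\tfrac n2,\qquad\sum_{k\ne j}|a_k^*v|^2\le\tfrac43m .$$
Since $\operatorname{Re}a_j^*v=0$, the sum is then at most $4m-\frac14\rho^2n\log n<0$. ∎

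This proposition does not assert that the iteration diverges.

## 5. Conclusions

The Newton method for affine phase retrieval converges quadratically on a single data set, at a rate independent of the dimension, from $O(\log n)$ coded diffraction patterns or $O(n+\rho^2n\log n)$ Gaussian measurements. As in [6], the guarantee holds for each fixed signal. The error bound (3.11) is Euclidean, while the one-step inequality (3.12) is proved in the data-dependent norm. We do not know whether the undamped iteration from zero still converges when $\rho$ is fixed and $m=O(n)$.

## 6. Appendix

**Lemma 6.1** (Rado [17], in the defect form of Perfect [16]). *Let $(\mathcal A_i)_{i\in I}$ be a finite family of finite subsets of a vector space, and let $k\ge0$ be an integer. One can select $k$ linearly independent vectors, at most one from each $\mathcal A_i$, if and only if*
$$\dim\operatorname{span}\bigcup_{i\notin J}\mathcal A_i\ge k-|J|\qquad\text{for every }J\subset I .$$

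A *diagram* is a connected loopless multigraph with exactly one cycle, together with additional edges called *leaves*. A leaf has one end at a vertex and one free end. An end of an edge at a vertex is a *half-edge*. We require that each vertex has at most four half-edges, and each half-edge $h$ carries a sign $\epsilon_h\in\{\pm1\}$. Let $V$ be the vertex set and $E$ the set of all edges, leaves included. With $N=|V|$ we have $|E|\le4N$.

A *flow* is a map $\tau$ from $E$ to an abelian group such that

$$\sum_{h\text{ at }v}\epsilon_h\tau(h)=0\qquad\text{for every }v\in V. \tag{6.1}$$

Here $\tau(h)$ is the value on the edge containing $h$.

Given a labeling $l:V\to\{1,\dots,L\}$, each half-edge inherits the label of its vertex. A flow is *even* if each combination of a label and a value occurs on an even number of half-edges.

**Lemma 6.2.** *Fix a diagram and a labeling, and let $s_i$ be the number of vertices with label $i$. If $\xi:\mathbb Z_n\to[0,\infty)$ satisfies $\sum_t\xi(t)^2\le2$, then*
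$$\sum_{\substack{t:E\to\mathbb Z_n\\ \text{even flow}}}\ \prod_{\text{leaves }e}\xi(t(e))\le n\,C_2^N\prod_{i=1}^Ls_i!,$$
*where $C_2$ is an absolute constant.*

*Proof.* The half-edges with label $i$ may form up to $2s_i$ pairs of equal value. Recording all these pairs would cost about $(s_i!)^2$. We show that it suffices to record $s_i$ of them.

**Step 1: paths.** Fix an even flow $t$. Choose a perfect matching $\pi$ of the half-edges in which partners have the same label and the same value. Joining edges along matched half-edges divides $E$ into closed chains and *paths*. Each path runs between two distinct leaves, every leaf ends exactly one path, and $t$ is constant on each path.

Fix an edge $e_0$ on the cycle of the diagram. Let $Z$ be the space of rational flows $\tau$ with $\tau(e_0)=0$. An element of $Z$ is determined by its values on the leaves. Indeed, one can solve (6.1) first from the leaves toward the cycle, and then around the cycle starting at $e_0$.

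We define sets of linear functionals on $Z$, indexed by the paths and the vertices.

- For a path $\gamma$ with end leaves $e,e'$, the set $\mathcal A_\gamma$ consists of $\tau\mapsto\tau(e)$ and $\tau\mapsto\tau(e')$.
- For a vertex $v$, the set $\mathcal A_v$ consists of the functionals $\tau\mapsto\tau(h)-\tau(h')$ for all pairs $\{h,h'\}\in\pi$ with label $l(v)$.

**Step 2: Rado's condition.** Let $Q$ be a set of paths and $U$ a set of vertices. Let $Z_{Q,U}\subset Z$ be the common kernel of all $\mathcal A_\gamma$ with $\gamma\notin Q$ and all $\mathcal A_v$ with $v\notin U$. We claim that

$$\dim Z_{Q,U}\le|Q|+|U|. \tag{6.2}$$

If a vertex of $U$ shares its label with a vertex outside $U$, removing it from $U$ does not change $Z_{Q,U}$. So we may assume that $U$ is a union of label classes.

Call a leaf *active* if its path belongs to $Q$. There are $2|Q|$ active leaves. Elements of $Z_{Q,U}$ vanish on the other leaves, so they are determined by their values on the active ones.

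Cut all paths and closed chains at the pairs located at vertices of $U$. Each $\tau\in Z_{Q,U}$ is constant on each resulting piece. Apart from the chains and paths that were not cut, there are two kinds of pieces:

- A piece joining two half-edges at $U$. We regard it as an edge of a multigraph $\mathcal H$ on $U$, with loops allowed.
- A piece joining the free end of a leaf to a half-edge at some $v\in U$. We say that this leaf is *attached* to $v$.

Consider a component of $\mathcal H$ with $k$ vertices and $a$ attached active leaves. It has at most $4k$ half-edges and at least $k-1$ edges, so $a\le2k+2$. We show that the restriction of $Z_{Q,U}$ to these $a$ leaves has dimension at most $a/2+k$.

If $a\le2k$, this follows from $a\le a/2+k$. If $a>2k$, the component has fewer than $k$ edges, so it is a tree. We can then multiply its vertex equations (6.1) by signs so that its edges cancel in their sum. The result is a relation with coefficients $\pm1$ among the $a$ active leaves. The dimension is therefore at most $a-1\le a/2+k$.

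Each uncut path of $Q$ has two active leaves with equal values, so it contributes at most one dimension. Adding all contributions gives half the number of active leaves plus $|U|$. This proves (6.2).

**Step 3: certificates.** By (6.2) and Lemma 6.1, there is a basis of the dual space of $Z$ that uses at most one functional from each $\mathcal A_\gamma$ and each $\mathcal A_v$. For each path that was not used, select one of its leaves arbitrarily.

We obtain a set $S$ containing exactly one leaf of each path, and a subset $\pi'\subset\pi$, with the following properties:

(a) $\pi'$ consists of disjoint pairs of half-edges with equal labels, and it has at most $s_i$ pairs with label $i$.

(b) The only rational flow that vanishes on $S\cup\{e_0\}$ and satisfies $\tau(h)=\tau(h')$ for all $\{h,h'\}\in\pi'$ is zero.

Call any pair $(S,\pi')$ satisfying (a) and (b), with $S$ a set of leaves, a *certificate*. We have shown that every even flow $t$ satisfies the pair equations of some certificate for which
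$$\prod_{\text{leaves }e}\xi(t(e))=\prod_{e\in S}\xi(t(e))^2 .$$

**Step 4: counting.** Fix a certificate and prescribe values in $\mathbb Z_n$ on $S\cup\{e_0\}$. These prescriptions, the pair equations and (6.1) form an integer linear system. Its rows have Euclidean norm at most $2$.

By (b), the system contains a nonsingular $|E|\times|E|$ submatrix $B$. Hadamard's inequality gives $|\det B|\le2^{|E|}$. By the Smith normal form, the kernel of $B$ on $\mathbb Z_n^E$ has at most $|\det B|$ elements. So the system has at most $2^{|E|}$ solutions over $\mathbb Z_n$.

Summing over the prescribed values, one certificate contributes at most
$$2^{|E|}\,n\Big(\sum_t\xi(t)^2\Big)^{|S|}\le n\,2^{8N}.$$

There are at most $2^{4N}$ choices of $S$. To specify the pairs with label $i$, choose the set of their first members and then a partner for each. For $s_i\ge1$ this gives at most $2^{4s_i}(4s_i)^{s_i}\le(64e)^{s_i}s_i!$ choices. The lemma follows with $C_2=2^{18}e$. ∎

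**Lemma 6.3.** *In the admissible CDPs model with $\rho\le1$, let $K$ be an open tree and $q\ge1$ an integer. If $N=2q|K|\le L$, then*
$$\mathbb E\|K\|^{2q}\le n\Big(\frac{C_0N}L\Big)^{N/2},$$
*where $C_0$ is an absolute constant.*

*Proof.* Summing over the frequencies gives

$$\Phi_\sigma(u_1,\dots,u_r)(t)=\frac{\rho^{r-1}}L\sum_{l=1}^L\ \sum_{\sigma_1t_1+\dots+\sigma_rt_r=t}(X-\mathbb EX)\prod_{i=1}^ru_i(t_i)^{\sigma_i}, \tag{6.3}$$

where $X=d_l(t)\prod_i\big(\overline{d_l(t_i)}\big)^{\sigma_i}$ and the indices lie in $\mathbb Z_n$.

If $K$ is conjugate-linear, compose it with complex conjugation; this does not change its norm. We may thus regard $K$ as a matrix, and
$$\|K\|^{2q}\le\operatorname{tr}(KK^*)^q=\sum_{t_1,\dots,t_{2q}}K(t_1,t_2)\overline{K(t_3,t_2)}\cdots K(t_{2q-1},t_{2q})\overline{K(t_1,t_{2q})}.$$

Expand every $\Phi$ by (6.3). The resulting sum is described by a diagram whose $N$ vertices are the occurrences of $\Phi$. The $2q$ outermost occurrences form the cycle, which is a double edge if $q=1$. The occurrences of $x$ and $x'$ are the leaves, and the constraints in (6.3) are the equations (6.1). Hence
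$$\operatorname{tr}(KK^*)^q=L^{-N}\sum_{l:V\to\{1,\dots,L\}}\ \sum_{\text{flows }t}c(t)\prod_{v\in V}(X_v-\mathbb EX_v).$$
Here $X_v$ is a product with one factor $d_{l(v)}(t(h))$, or its conjugate, for each half-edge $h$ at $v$. The coefficient $c(t)$ is deterministic and satisfies
$$|c(t)|\le\prod_{\text{leaves }e}\xi(t(e)),\qquad\xi(t)=\max\{|x(t)|,|x'(t)|\}.$$

The expectation of $\prod_v(X_v-\mathbb EX_v)$ has modulus at most $72^N$. It vanishes if some label is used exactly once, by independence of the masks.

It also vanishes if the flow is not even. Indeed, changing the sign of one mask entry multiplies $X_v-\mathbb EX_v$ by $(-1)^k$, where $k$ is the number of occurrences of that entry in $X_v$. For odd $k$ this uses $\mathbb EX_v=0$. If the flow is not even, a suitable sign change therefore negates the product while preserving its law.

Lemma 6.2 now gives
$$\mathbb E\|K\|^{2q}\le n(72C_2)^NL^{-N}\sum_{l:\ \text{no }s_i=1}\ \prod_is_i! .$$
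Each vector $(s_1,\dots,s_L)$ comes from $N!/\prod_is_i!$ labelings. If no $s_i$ equals $1$, the vector has at most $N/2$ nonzero entries. Since $N\le L$, there are at most $2^N\binom L{N/2}$ such vectors. Finally,
$$L^{-N}N!\,2^N\binom L{N/2}\le\Big(\frac{2N}L\Big)^N\Big(\frac{2eL}N\Big)^{N/2}=\Big(\frac{8eN}L\Big)^{N/2}.\qquad∎$$

**Lemma 6.4.** *For each $\eta_1\in(0,1)$ there is $\varepsilon_0\in(0,1)$ with the following property. In the Gaussian model, let $\rho\le1$ and $\lambda\ge1$ satisfy $(1+\rho^2\lambda^2)n/m\le\varepsilon_0$. Put $\|u\|_\natural=\max\{\|u\|,\lambda^{-1}\max_j|a_j^*u|\}$. Then, with probability at least $1-2e^{-20n}$,*
$$\|\Phi_\sigma(u_1,\dots,u_r)\|\le\eta_1\|u_i\|\prod_{i'\ne i}\|u_{i'}\|_\natural$$
*for all $\sigma$, all $i$ and all $u_1,\dots,u_r$.*

*Proof.* Let $A$ be the matrix with rows $a_j^*$, and let $A_J$ be its restriction to the rows in $J$. The standard estimate [18, Theorem 4.4.5], applied to the real and imaginary parts, gives
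$$\mathbb P\big(\|A_J\|>C'(\sqrt n+\sqrt{|J|}+t)\big)\le4e^{-t^2}.$$
Take $t^2=22n+2|J|\log(em/|J|)$ and a union bound. With probability at least $1-e^{-20n}$,

$$\|A_J\|^2\le C'\big(n+|J|\log(em/|J|)\big)\qquad\text{for all nonempty }J. \tag{6.4}$$

In particular $\|A\|^2\le C'm$.

Let $k_*$ be the largest $k\in\{0,\dots,m\}$ with $k\log(em/k)\le n$, the left side being $0$ for $k=0$. For $\|u\|\le1$, split $Au=\alpha+\gamma$, where $\alpha$ keeps the $k_*$ entries of largest modulus. For $k>k_*$, (6.4) bounds the $k$th largest squared modulus by $C'\log(em/k)$. Hence

$$\|\alpha\|^2\le C'n,\qquad\frac1m\sum_j|\gamma_j|^8\le C'. \tag{6.5}$$

We must bound $u_0^*\Phi_\sigma(u_1,\dots,u_r)$ when $\|u_0\|,\|u_i\|\le1$ and the other arguments have $\|\cdot\|_\natural\le1$. Let $\varphi$ be the projection of $\mathbb C$ onto the disc of radius $R\ge1$. In $u_0^*M_\sigma(u_1,\dots,u_r)$, replace every $a_j^*u_k$, $0\le k\le r$, by $\varphi(a_j^*u_k)$.

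*The effect of truncation.* By the Cauchy–Schwarz and Chebyshev inequalities, the expectation changes by at most $C'/R$. The empirical sum changes only on a set $J$ of indices with $|J|\le4\|A\|^2/R^2\le C'm/R^2$.

By the arithmetic–geometric mean inequality, the change in the empirical average is bounded by a sum of at most four terms
$$\frac1m\sum_{j\in J}\big(1+\rho^2|a_j^*u|^2\big)|a_j^*w|^2,\qquad\|u\|_\natural\le1,\quad\|w\|\le1 .$$
Split $Au=\alpha+\gamma$ and $Aw=\alpha'+\gamma'$ as above. Such a term is at most
$$\frac{(1+\rho^2\lambda^2)\|\alpha'\|^2}m+\frac{\rho^2}m\sum_j|\alpha_j|^2|\gamma_j'|^2+\frac1m\sum_{j\in J}(1+|\gamma_j|^2)|\gamma'_j|^2 .$$
We have $\sum_j|\alpha_j|^4\le C'\lambda^2n$. So Cauchy–Schwarz and (6.5) bound this expression by $C'(\varepsilon_0+\sqrt{\varepsilon_0}+1/R)$. Choose $R=R(\eta_1)$ large and $\varepsilon_0$ small, so that the two changes total at most $\eta_1/2$.

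*The truncated sum.* Its summands are independent and bounded by $R^4$. On the event (6.4), the truncated average and its expectation are $C'R^3$-Lipschitz in each $u_k$.

Cover the product of the Euclidean unit balls by a deterministic net whose mesh is a small constant multiple of $\eta_1/R^3$. The net can be chosen with at most $e^{C(\eta_1)n}$ points. Since $m\ge n/\varepsilon_0$, Hoeffding's inequality bounds the deviation at all net points, for all five patterns, by $\eta_1/4$. This fails with probability at most $e^{-20n}$ if $\varepsilon_0$ is small enough. The Lipschitz bound then gives deviation at most $\eta_1/2$ everywhere, which completes the proof. ∎
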